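\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\MM}{\mathcal{MM}}
\newcommand{\Dmin}{\mathcal{D}_{\min}}
\newcommand{\red}{\mathit{reduction}}
\newcommand{\rep}{\mathit{repairs}}
\DeclareMathOperator{\Tr}{Tr}

\title{Canonical Disjunctive Databases for Repairs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Molinaro, Chomicki and Marcinkowski showed that, among the disjunctive databases whose minimal models are the repairs of a finite database under denial constraints, one is contained in all the others, and that a fixpoint algorithm computes it. We give a short, self-contained proof of this theorem. The idea is to run the algorithm backwards: as its steps are undone, any model of the output loses facts one at a time until it is a repair. The proof does not use the fixpoint, so it also shows that one round of the algorithm gives the same output. Finally, we derive briefly the known results on the size of the output for one functional dependency and for two keys, for both repairs and cardinality-based repairs.
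\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can usually be made consistent in many ways. The consistent databases obtained by minimal changes are its \emph{repairs}, and a query answer is \emph{consistent} if all repairs yield it~\cite{ABC}; see~\cite{Bertossi} for a survey. A set of disjunctions of facts, called a \emph{disjunctive database}, also describes several alternatives, namely its minimal models. It \emph{represents} the repairs if the two collections coincide.

\begin{example}\label{ex:intro}
Suppose that each of the two attributes of the following relation is a key.
\begin{center}
\begin{tabular}{c|c|c|}
\cline{2-3}
 & \emph{Person} & \emph{Desk}\\
\cline{2-3}
$t_1$ & \emph{ann} & 1\\
$t_2$ & \emph{ann} & 2\\
$t_3$ & \emph{bob} & 2\\
$t_4$ & \emph{bob} & 3\\
\cline{2-3}
\end{tabular}
\end{center}
Consecutive tuples conflict, so the repairs are $\{t_1,t_3\}$, $\{t_1,t_4\}$ and $\{t_2,t_4\}$. They are represented by $\{t_1\vee t_2,\ t_3\vee t_4,\ t_1\vee t_4\}$. The first two disjunctions hold because a repair deletes nothing needlessly. The third follows from them because $t_2$ and $t_3$ cannot both be kept.
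\end{example}

Molinaro, Chomicki and Marcinkowski~\cite{MCM} gave an algorithm that reasons in this way for arbitrary denial constraints. It writes down disjunctions of the first kind, derives those of the second kind until a fixpoint is reached, and removes redundant ones. Their main result is that the output represents the repairs and is \emph{canonical}, meaning that every other representation contains it. This result consists of Theorems~1 and~2 and Corollary~1 of~\cite{MCM}. (Our numbering and comments refer to the arXiv version.)

The proof in~\cite{MCM} checks separately that repairs are models, that they are minimal, that minimal models are consistent, and that they are maximal. The third check uses the fixpoint and a case distinction, and canonicity takes a further case analysis. We know of no later, simpler proof. The algorithm uses a restricted form of hyperresolution~\cite{Robinson}, so one could start instead from the completeness of hyperresolution for positive consequences~\cite{MR,SMR}. That would place the main difficulty in the cited theorem, and the restrictions would still have to be justified.

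In this paper we prove the whole result from the definitions. Correctness is reduced to one statement: the models of the output are the sets that contain a repair. We find the repair inside a given model by undoing the steps of the algorithm, deleting at most one fact at each step. No reasoning about minimal models or about the fixpoint is needed for this. It follows that each conflict has to be processed only once. The argument also avoids an auxiliary claim of~\cite{MCM} that can fail when one conflict contains another (Example~\ref{ex:nested}). Canonicity then follows from one chain of equivalences.

Several ingredients come from earlier work. Parts (1) and (2) of our proof of Theorem~\ref{th:correct} condense arguments of~\cite{MCM}. Combining one disjunction for each fact of a conflict into a disjunction that the model falsifies is the usual step in resolution proofs, and is used in~\cite{MCM} too. The backward pass is modelled on the construction of a satisfying assignment after Davis--Putnam elimination~\cite{DP,DR}, with conflicts in the place of variables. Theorem~\ref{th:dual} is a form of the classical duality of minimal transversals~\cite{EF,Berge}, and we include its standard proof. Our contribution is the backward proof of correctness and its consequence that one round suffices.

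Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} contains the algorithm and the complete proof. Sections~\ref{sec:fd} and~\ref{sec:card}, which that proof does not need, recover the size results of~\cite{MCM}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relational databases}

A \emph{fact} is a ground atom $p(\bar c)$, and a \emph{database} is a finite set of facts. A \emph{denial constraint} is a sentence
\[
\forall \bar X_1\dots \bar X_k\ \neg[\,p_1(\bar X_1)\wedge\dots\wedge p_k(\bar X_k)\wedge\varphi(\bar X_1,\dots,\bar X_k)\,],
\]
with $k\ge1$ and $\varphi$ a conjunction of built-in atoms. A \emph{functional dependency} $A\to B$ forbids two tuples of a relation to agree on the attributes $A$ and differ on the attributes $B$. If $B$ comprises all the remaining attributes, $A$ is a \emph{key}.

\subsection{Inconsistent databases}

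Fix a database $D$ and a set $F$ of denial constraints. The \emph{conflict hypergraph}~\cite{CM} has the facts of $D$ as vertices. A set $\{p_1(\bar c_1),\dots,p_k(\bar c_k)\}\subseteq D$ is an \emph{edge} if $F$ contains a constraint as above with $\varphi(\bar c_1,\dots,\bar c_k)$ true. An edge is \emph{minimal} if it contains no other edge.

A subset of $D$ is \emph{consistent} if it satisfies $F$. This means that it contains no edge or, equivalently, no minimal edge. A \emph{repair} is a consistent subset of $D$ that is maximal under inclusion, and $\rep(D,F)$ is the set of repairs.

\subsection{Disjunctive databases}

We identify a disjunction with the set of its facts. A \emph{disjunctive database} $\DD$ is thus a finite family of non-empty finite sets of facts. A set of facts \emph{satisfies} $\DD$, or is a \emph{model} of $\DD$, if it meets every member of $\DD$. The inclusion-minimal models form the family $\MM(\DD)$.

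A disjunction \emph{subsumes} its proper supersets. The family of inclusion-minimal members of $\DD$ is denoted by $\red(\DD)$; it has the same models as $\DD$. For a family $\RR$ of sets, $\Tr(\RR)$ denotes its \emph{minimal transversals}, the inclusion-minimal sets that meet every member of $\RR$.

\section{Disjunctive databases for representing repairs}\label{sec:main}

We first restate the algorithm of~\cite{MCM} in set notation, then prove it correct, and finally show that its output is canonical.

\medskip
\noindent\begin{minipage}{\textwidth}
\hrule\smallskip
\textbf{Algorithm 1} (Molinaro, Chomicki and Marcinkowski)\\
\textbf{Input:} a database $D$ and a set $F$ of denial constraints
\begin{enumerate}
\item Let $V$ be the set of facts $t\in D$ such that $\{t\}$ is not an edge, and let $E$ be the set of edges contained in $V$.
\item Let $\CC$ consist of the seeds of all $t\in V$. A \emph{seed of $t$} is a set formed by $t$ and one fact chosen from $e\setminus\{t\}$ for each edge $e\in E$ containing $t$.
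\item Repeat the following \emph{round} until $\CC$ no longer changes. For each $e\in E$ in turn, perform the \emph{step for $e$}: for every choice of disjunctions $d_t\in\CC$, one for each $t\in e$, such that $d_t\cap e=\{t\}$ and $d_t\neq\{t\}$, add $\bigcup_{t\in e}(d_t\setminus\{t\})$ to $\CC$.
\item Return $\red(\CC)$.
\end{enumerate}
\hrule
\end{minipage}
\medskip

The algorithm terminates because $\CC$ is a growing family of subsets of $V$. We write $\DD(D,F)$ for its output.

\begin{theorem}\label{th:correct}
For every database $D$ and set $F$ of denial constraints, the minimal models of the output of Algorithm~1 are exactly the repairs. This remains true if the loop is stopped after one round.
\end{theorem}

\begin{proof}
Facts outside $V$ occur neither in a repair nor in $\CC$, so we consider only subsets of $V$. No repair contains another. It therefore suffices to show that the models of the final $\CC$ are the sets that contain a repair.

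\smallskip
(1) \emph{A consistent set $M$ meets all the seeds if and only if it is a repair.}
Some seed of $t$ misses $M$ exactly when $t\notin M$ and every edge containing $t$ has a fact outside $M\cup\{t\}$. This says that $M\cup\{t\}$ is a larger consistent set.

\smallskip
(2) \emph{Every repair $r$ satisfies $\CC$ throughout the run.}
This holds initially by~(1). When $\bigcup_{t\in e}(d_t\setminus\{t\})$ is added, $r$ omits some $t\in e$ and meets $d_t$, so it meets the new disjunction.

\smallskip
(3) \emph{Every model $M$ of the final $\CC$ contains a repair.}
Undo the steps from last to first, keeping $M$ a model of the current $\CC$. Whenever we have just undone the step for a minimal edge $e\subseteq M$, we delete from $M$ a fact $t\in e$ such that $M\setminus\{t\}$ still satisfies $\CC$.

Such a fact exists. Otherwise, for each $t\in e$ there is $d_t\in\CC$ with $d_t\cap M=\{t\}$. We have $d_t\ne\{t\}$ by~(2), because $e\setminus\{t\}$ is consistent and extends to a repair, which omits $t$. So the step just undone added $\bigcup_{t\in e}(d_t\setminus\{t\})$. This set misses $M$, although $M$ was a model before the step was undone.

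If every edge has had at least one step, we end with a set that contains no minimal edge and meets all the seeds. By~(1), it is a repair.
\end{proof}

The restriction to minimal edges in part (3) is what guarantees $d_t\neq\{t\}$. To deal with this condition, the proof in~\cite{MCM} asserts that every fact belonging to an edge is omitted by some repair, and hence never becomes a singleton disjunction. The next example shows that this can fail for other edges.

\begin{example}\label{ex:nested}
Let $D=\{a,b,c\}$, where the three facts belong to different relations, and let the constraints yield the edges $\{a,b\}$ and $\{a,b,c\}$. The fact $c$ belongs to an edge and to both repairs, $\{a,c\}$ and $\{b,c\}$. Its seeds are $a\vee c$ and $b\vee c$, from which the step for $\{a,b\}$ derives the singleton disjunction $c$.
\end{example}

We turn to canonicity.

\begin{theorem}\label{th:dual}
Every disjunctive database $\DD$ satisfies $\red(\DD)=\Tr(\MM(\DD))$. Consequently, a disjunctive database $\DD'$ has the same minimal models as $\DD$ if and only if $\DD'$ contains $\red(\DD)$ and each of its other members is subsumed by a member of $\red(\DD)$.
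\end{theorem}

\begin{proof}
Let $U$ be the set of facts occurring in $\DD$; it contains every minimal model. For any set $X$ of facts,
\[
\begin{aligned}
X\text{ contains a member of }\DD
&\iff U\setminus X\text{ is not a model of }\DD\\
&\iff X\text{ meets every minimal model of }\DD.
\end{aligned}
\]
Taking the minimal such $X$ gives the formula. Thus the reduction and the minimal models determine each other, and the condition on $\DD'$ says precisely that $\red(\DD')=\red(\DD)$.
\end{proof}

\begin{corollary}\label{cor:main}
For every database $D$ and set $F$ of denial constraints, $\DD(D,F)$ is the unique disjunctive database that represents the repairs and is contained in every disjunctive database representing them. It equals $\Tr(\rep(D,F))$, and Algorithm~1 also returns it when stopped after one round.
\end{corollary}

\begin{proof}
Either output is its own reduction and, by Theorem~\ref{th:correct}, represents the repairs. By Theorem~\ref{th:dual}, the reduction of every representation is $\Tr(\rep(D,F))$.
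\end{proof}

From here on $\Dmin$ denotes the canonical disjunctive database.

\section{Functional dependencies}\label{sec:fd}

The results of this section and the next are due to~\cite{MCM}. We obtain them by computing transversals, which avoids verifying the minimal models of a proposed answer. The \emph{size} of $\DD$ is $\|\DD\|=\sum_{d\in\DD}|d|$.

\paragraph{One key or one functional dependency.}
Let $D$ be a single relation with the dependency $A\to B$. Group its tuples into \emph{cliques} by their value on $A$, and group each clique into \emph{clusters} by the value on $B$. Two tuples conflict exactly when they lie in different clusters of one clique. So the repairs are the unions of one cluster from each clique.

\begin{proposition}
For one relation with one functional dependency, the members of $\Dmin$ are the sets obtained by choosing a clique and taking one fact from each of its clusters.
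\end{proposition}

\begin{proof}
A set misses some repair exactly when it misses a cluster in every clique. Hence it meets all repairs exactly when it meets all clusters of some clique. The minimal such sets are those described.
\end{proof}

If $A$ is a key, the clusters are singletons. Then $\Dmin$ is the family of cliques and $\|\Dmin\|=|D|$. Without a key the size can be exponential.

\begin{example}\label{ex:fd}
The $2n$ tuples $(a,b_i,c_j)$, with $1\le i\le n$ and $j\in\{1,2\}$, form one clique under $A\to B$. It has $n$ clusters of two tuples each, so $\|\Dmin\|=n2^n$.
\end{example}

\paragraph{Two keys.}
For $n\ge1$, let $D_n$ be the binary relation with the $3n$ tuples
\[
x_i=(a,b_i),\qquad y_i=(a_i,b_i),\qquad z_i=(a_i,b_i')\qquad(1\le i\le n),
\]
where all the constants are distinct and each attribute is a key. The edges are $\{x_i,x_j\}$ for $i\ne j$, together with $\{x_i,y_i\}$ and $\{y_i,z_i\}$. Call each $\{y_j,z_j\}$ a \emph{pair}. A \emph{selector} consists of one fact from each of the $n$ sets $\{x_i,z_i\}$.

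Since $z_j$ conflicts only with $y_j$, a repair contains exactly one fact of each pair. If it contains no $x_i$, maximality forces it to be $Y=\{y_1,\dots,y_n\}$. Otherwise it has \emph{type $i$} for some $i$: it consists of $x_i$, $z_i$ and one fact from each pair other than the $i$th. Conversely, all these sets are repairs.

\begin{lemma}\label{lem:keys}
A set meets all repairs of $D_n$ other than $Y$ if and only if it contains a pair or a selector.
\end{lemma}

\begin{proof}
A set meets all repairs of type $i$ exactly when it meets $\{x_i,z_i\}$ or contains a pair other than the $i$th. The $i$th pair may be allowed too, as it meets $\{x_i,z_i\}$. Imposing this for every $i$ gives the claim.
\end{proof}

\begin{proposition}
For $D_n$ with its two keys, $\Dmin$ consists of the pairs and the sets $s\cup\{y_i\}$, where $1\le i\le n$ and $s$ is a selector containing $x_i$. Hence $\|\Dmin\|=2n+(n+1)n2^{n-1}$.
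\end{proposition}

\begin{proof}
The listed sets are pairwise incomparable. They meet $Y$ and, by Lemma~\ref{lem:keys}, every other repair. Conversely, suppose that $X$ meets all repairs and contains no pair. Then $X$ contains a selector $s$ and some $y_i$. Since $z_i\notin X$, we have $x_i\in s$. Finally, there are $n$ pairs and $n2^{n-1}$ sets of the second kind, each with $n+1$ facts.
\end{proof}

\section{Cardinality-based repairs}\label{sec:card}

Under denial constraints, the \emph{cardinality-based repairs} are the repairs with the largest number of facts. Let $\RR$ be their family. A set $M\subseteq D$ satisfies $\Tr(\RR)$ exactly when $D\setminus M$ misses some member of $\RR$, that is, when $M$ contains one. So $\Tr(\RR)$ represents $\RR$, and Theorem~\ref{th:dual} shows that it is canonical.

For one key, and in Example~\ref{ex:fd}, all repairs have the same cardinality. The sizes $|D|$ and $n2^n$ therefore carry over. For two keys we have the following.

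\begin{proposition}
For $D_n$ with its two keys and $n\ge2$, the canonical disjunctive database for the cardinality-based repairs consists of the pairs and the selectors. Its size is $2n+n2^n$.
\end{proposition}

\begin{proof}
The repair $Y$ has $n$ facts and all the others have $n+1$, so Lemma~\ref{lem:keys} describes the sets that meet every member of $\RR$. For $n\ge2$, the $n$ pairs and the $2^n$ selectors are pairwise incomparable.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have reproved the theorem of Molinaro, Chomicki and Marcinkowski for arbitrary denial constraints. Correctness comes from undoing the run of their algorithm, and canonicity from taking complements. The proof shows that rounds after the first can add only subsumed disjunctions. The worst-case running time is still exponential, since the output can be that large.

The backward pass relies on the fact that deleting tuples never creates a violation. It would be interesting to know whether it has an analogue for constraints without this property, such as inclusion dependencies.

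\begin{thebibliography}{99}

\bibitem{ABC}
M.~Arenas, L.~Bertossi and J.~Chomicki.
Consistent query answers in inconsistent databases.
In \emph{Proc.\ PODS}, pages 68--79, 1999.

\bibitem{Berge}
C.~Berge.
\emph{Hypergraphs: Combinatorics of Finite Sets}.
North-Holland, 1989.

\bibitem{Bertossi}
L.~Bertossi.
\emph{Database Repairing and Consistent Query Answering}.
Morgan \& Claypool, 2011.

\bibitem{CM}
J.~Chomicki and J.~Marcinkowski.
Minimal-change integrity maintenance using tuple deletions.
\emph{Information and Computation}, 197(1--2):90--121, 2005.

\bibitem{DP}
M.~Davis and H.~Putnam.
A computing procedure for quantification theory.
\emph{Journal of the ACM}, 7(3):201--215, 1960.

\bibitem{DR}
R.~Dechter and I.~Rish.
Directional resolution: the Davis--Putnam procedure, revisited.
In \emph{Proc.\ KR}, pages 134--145, 1994.

\bibitem{EF}
J.~Edmonds and D.~R. Fulkerson.
Bottleneck extrema.
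\emph{Journal of Combinatorial Theory}, 8(3):299--306, 1970.

\bibitem{MR}
J.~Minker and A.~Rajasekar.
A fixpoint semantics for disjunctive logic programs.
\emph{Journal of Logic Programming}, 9(1):45--74, 1990.

\bibitem{MCM}
C.~Molinaro, J.~Chomicki and J.~Marcinkowski.
Disjunctive databases for representing repairs.
arXiv:0811.2117, 2008. Journal version: \emph{Annals of Mathematics and Artificial Intelligence}, 57(2):103--124, 2009.

\bibitem{Robinson}
J.~A. Robinson.
Automatic deduction with hyper-resolution.
\emph{International Journal of Computer Mathematics}, 1:227--234, 1965.

\bibitem{SMR}
D.~Seipel, J.~Minker and C.~Ruiz.
Model generation and state generation for disjunctive logic programs.
\emph{Journal of Logic Programming}, 32(1):49--69, 1997.

\end{thebibliography}

\end{document}
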